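# From Convexity to Dimension: Uniform Regularity of α-Stable Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for α-stable score-based models rely on the Lipschitz constant of the optimal denoiser, and the known bounds on this constant diverge as the noise vanishes. We ask for which targets it stays bounded. Under Gaussian noise, a compactly supported target must have convex support. Under α-stable noise, every compact support is possible: the denoiser is Lipschitz uniformly in the noise level whenever the target has Assouad dimension below $d+\alpha-1$. This threshold is exact, since for every other target the property fails after a generic, arbitrarily small reweighting. For empirical measures on $n$ points, the worst constant has order $d\,n^{1/(d+\alpha)}$. Below the threshold, the empirical denoiser also converges to the population denoiser uniformly over all inputs and noise levels. The rate is minimax optimal in every integer intrinsic dimension at least two. Under Gaussian noise, no estimator is uniformly consistent on the same classes.

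**Keywords.** Score-based generative models · α-stable noise · Denoiser regularity · Assouad dimension · Minimax estimation

## 1 INTRODUCTION

A score-based sampler is built from the optimal denoisers of the data at decreasing noise levels $\sigma$ (Song et al., 2021). Their Lipschitz constants control how errors propagate. Under Gaussian noise, these constants are at most one for log-concave targets (Brascamp and Lieb, 1976); see Stéphanovitch (2026) for recent Lipschitz estimates. For a general target in a ball of radius $R$, the bound is $R^2/\sigma^2$, which leads to exponentially large constants (De Bortoli, 2022; Mikulincer and Shenfeld, 2023).

Lévy models use α-stable noise instead (Yoon et al., 2023; Popov et al., 2025). Hammani and Boyer (2026) base their convergence theory on the Lipschitz modulus of the stable denoiser. For compactly supported targets they again obtain a bound of order $R^2/\sigma^2$, and they construct one-dimensional power-law targets with infinite modulus. Cherkaoui et al. (2026) take uniform-in-time Hölder regularity of the learning target as an assumption. These works suggest the following question:

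*For which targets does the stable denoiser remain Lipschitz as the noise vanishes?*

The closest ideas come from interpolation and harmonic analysis. At zero noise, the stable denoiser becomes the inverse-distance average of Shepard (1968). Averaging against doubling measures is a classical way to build extension operators (Dyn'kin, 1984; Brudnyi and Brudnyi, 2007), and David et al. (2021) use power kernels to construct Lipschitz distance functions for Ahlfors regular sets. Our sufficient condition follows this tradition. The exact threshold, its converse, and the sharp dependence on dimension are, to our knowledge, new.

**Contributions.**

- We prove a Lipschitz bound independent of the noise level for all targets of Assouad dimension below $d+\alpha-1$. For empirical measures, it is sharp in both dimension and sample size.
- We prove a converse for every remaining probability measure. The same argument shows that infinite modulus is generic for tail indices $1<\nu<1+\alpha$, in every dimension.
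- We separate stable and Brownian models on compactly supported data. The stable denoiser can be estimated uniformly over all inputs and noise levels, and the Brownian denoiser cannot.

All proofs are in the appendices.

## 2 α-STABLE DENOISERS

We first recall the model, then reduce denoiser regularity to a ratio of three integrals.

### 2.1 Dynamics and Denoiser Modulus

Fix $\alpha\in(1,2)$ and set $D=d+\alpha$. Let $Z\in\mathbb R^d$ have characteristic function $e^{-|\xi|^\alpha}$ and density $\varphi$. For a probability measure $\pi$ and $\sigma>0$, define

$$
m^\pi_\sigma(x)=\frac{\int y\,\varphi((x-y)/\sigma)\,\pi(dy)}{\int \varphi((x-y)/\sigma)\,\pi(dy)},
\qquad
\mathsf L_\sigma(\pi)=\sup_x\|\nabla m^\pi_\sigma(x)\|_{\rm op}.
$$

Thus $m_\sigma^\pi(x)$ is the posterior mean of $X_0\sim\pi$ given $X_0+\sigma Z=x$. It is defined without moment assumptions.

The scale-preserving forward process has the marginals of $a(t)X_0+\gamma(t)Z$. The modulus $C_t$ of Hammani and Boyer (2026) therefore satisfies

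$$
a(t)C_t=\mathsf L_{\gamma(t)/a(t)}(\pi).
$$

After dividing the state by $a(t)$ and changing time so that $\sigma_\tau=\sigma_0e^{-\tau}$, the reverse dynamics of Popov et al. (2025) reads

$$
dx_\tau=(1+\eta)\bigl(m^\pi_{\sigma_\tau}(x_\tau)-x_\tau\bigr)\,d\tau+(\alpha\eta)^{1/\alpha}\sigma_\tau\,dL^\alpha_\tau,\qquad \eta\ge0. \tag{2.1}
$$

Below, $C_\alpha$ depends only on $\alpha$. Other constants, including those in $\asymp$, may depend on $d$, $\alpha$ and the parameters of the statement. We write $B(y,r)$ for the closed ball and $\langle u\rangle=1+|u|$.

### 2.2 A Moment-Ratio Criterion

Set

$$
I_j(\sigma,x)=\int(\sigma+|x-y|)^{-j}\,\pi(dy),
\qquad
Q_\pi(\sigma,x)=\frac{I_{D-1}I_{D+1}}{I_D^2}\ge1.
$$

Let $\mathcal H$ be the open unit ball of $C_0(\mathbb R^d)$, the continuous functions vanishing at infinity. For $h\in\mathcal H$, let $\pi_h$ be the probability measure proportional to $(1+h)\pi$. A property holds for *generic* $h$ if it fails only on a meagre subset of $\mathcal H$. By Baire's theorem, it then holds for some $h$ of arbitrarily small norm.

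**Proposition 1 (Moment-ratio criterion).** *There is $C=C(d,\alpha)$ such that the following hold for every $\pi$.*

*(i) For all $\sigma$ and $x$, $\|\nabla m^\pi_\sigma(x)\|_{\rm op}\le C\,Q_\pi(\sigma,x)$.*

*(ii) For all $\sigma>0$ and $0<\epsilon\le1/2$,*

$$
\sup_xQ_\pi(\sigma,x)\le C\epsilon^{-2}\Bigl(1+\sup_{h\in\mathcal H,\ \|h\|_\infty\le\epsilon}\mathsf L_\sigma(\pi_h)\Bigr).
$$

*(iii) If $\Sigma\subset(0,\infty)$ and $Q_\pi$ is unbounded on $\Sigma\times\mathbb R^d$, then $\sup_{\sigma\in\Sigma}\mathsf L_\sigma(\pi_h)=\infty$ for generic $h$.*

The Jacobian can be much smaller than $Q_\pi$ because of cancellations. Part (ii) shows that a small reweighting removes them.

## 3 COMPACTLY SUPPORTED TARGETS

### 3.1 Uniform Lipschitz bound

We use the following standard notion (Fraser, 2020).

**Definition 2 (Assouad dimension).** Let $A\ge1$ and $s\ge0$. A target $\pi$ is *$(A,s)$-homogeneous* if

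$$
\pi(B(y,tr))\le A\,t^s\,\pi(B(y,r))
\qquad\text{for all } y\in\operatorname{supp}\pi,\ r>0,\ t\ge1.
$$

Its *Assouad dimension* $\dim_{\rm A}\pi$ is the infimum of the $s$ for which this holds with some $A$. It is infinite if there is no such $s$.

A homogeneous probability measure has compact support, as one sees by taking $r=|y|/2$ and $t=4$. Examples include densities bounded above and below on compact smooth $s$-dimensional manifolds, Ahlfors regular measures on fractals, and finitely supported measures.

**Theorem 3 (Uniform denoiser regularity).** *Suppose that $\pi$ is $(A,s)$-homogeneous and $\theta:=d+\alpha-s>1$. Then*

$$
\sup_{\sigma>0}\mathsf L_\sigma(\pi)\le C_\alpha\,d\,\frac{\theta}{\theta-1}\,\bigl(C_\alpha^d A\bigr)^{1/\theta}. \tag{3.1}
$$

*Moreover, $(\sigma,x)\mapsto m_\sigma^\pi(x)$ extends to a Lipschitz map on $[0,\infty)\times\mathbb R^d$. The limit $m_0^\pi$ is the identity on $\operatorname{supp}\pi$, and elsewhere*

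$$
m_0^\pi(x)=\frac{\int y\,|x-y|^{-D}\,\pi(dy)}{\int|x-y|^{-D}\,\pi(dy)}.
$$

The bound (3.1) involves no diameter, curvature or separation parameter beyond $(A,s)$. It is $O(d)$ when $s\le d/2$ and $\log A=O(d)$.

**Corollary 4 (Arbitrary supports and empirical targets).**

*(i) Every nonempty compact subset of $\mathbb R^d$ is the support of a target with $\sup_\sigma\mathsf L_\sigma<\infty$.*

*(ii) For all $d\ge1$ and $n\ge2$,*

$$
\frac d4\,n^{1/(d+\alpha)}
\le\sup_{y_1,\dots,y_n}\ \sup_{\sigma>0}\ \mathsf L_\sigma\Bigl(\frac1n\sum_{i=1}^n\delta_{y_i}\Bigr)
\le C_\alpha\,d\,n^{1/(d+\alpha)}.
$$

In particular, the denoiser that memorizes any dataset of size $n\le e^d$ is $C_\alpha d$-Lipschitz at all noise levels. A Lipschitz constraint of that size cannot exclude it.

### 3.2 Sharpness of the threshold

Our main result shows that the condition $s<d+\alpha-1$ is exact.

**Theorem 5 (Dimension threshold).** *Let $\pi$ be any probability measure on $\mathbb R^d$.*

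*(i) If $\dim_{\rm A}\pi<d+\alpha-1$, then $\sup_\sigma\mathsf L_\sigma(\pi_h)<\infty$ for every $h\in\mathcal H$.*

*(ii) If $\dim_{\rm A}\pi\ge d+\alpha-1$, then $\sup_\sigma\mathsf L_\sigma(\pi_h)=\infty$ for generic $h\in\mathcal H$.*

The word "generic" is needed. The stable law itself has infinite Assouad dimension, yet its denoiser is the linear map $x/(1+\sigma^\alpha)$.

The proof shows that $Q_\pi$ is bounded exactly when $\dim_{\rm A}\pi<D-1$. Strictness comes from a self-improvement argument, analogous to that for the $B_p$ weights of Ariño and Muckenhoupt (1990).

**Proposition 6 (Blow-up beyond the threshold).** *Let $\pi$ be supported in $B(0,R)$.*

*(i) For every $\sigma>0$, $\mathsf L_\sigma(\pi)\le C_\alpha d^{1/\alpha}R/\sigma$.*

*(ii) If $\pi$ is $(A,s)$-homogeneous and $\sigma\le R/2$, then*

$$
\mathsf L_\sigma(\pi)\le C
\begin{cases}
\log(R/\sigma),& s=D-1,\\
(R/\sigma)^{s+1-D},& D-1<s<D.
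\end{cases}
$$

*As $\sigma\downarrow0$, these orders are attained by the law of $Te_1$, where $\mathbb P(T\le t)=t^s$ on $[0,1]$.*

Letting $s\uparrow D$ shows that the power of $R/\sigma$ in (i) cannot be lowered.

## 4 HEAVY-TAILED TARGETS

Proposition 1 also applies at a single noise level, where only the behavior at infinity matters.

**Corollary 7 (Power-law targets).** *Suppose that $\pi$ has a density comparable to $\langle y\rangle^{-d-\nu}$, with $\nu>0$. For each fixed $\sigma>0$,*

$$
Q_\pi(\sigma,x)\asymp\langle x\rangle^{(1-|\nu-\alpha|)_+}.
$$

*Hence $\mathsf L_\sigma(\pi)<\infty$ if $|\nu-\alpha|\ge1$. If $|\nu-\alpha|<1$, then $\mathsf L_\sigma(\pi_h)=\infty$ for generic $h$.*

Hammani and Boyer (2026, Proposition 6) give examples with $C_t=\infty$ for $d=1$ and $\alpha\le\nu<1+\alpha$. Reweighting by $h\in\mathcal H$ preserves their power-law assumption. At each fixed time, infinite modulus is therefore generic in every dimension and throughout $1<\nu<1+\alpha$. The ratio $Q_\pi$ grows fastest at the matched index $\nu=\alpha$.

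## 5 COMPARISON WITH BROWNIAN DYNAMICS

A superscript $(2)$ denotes the same objects with $Z$ standard Gaussian.

**Denoiser regularity.** The following elementary consequence of exponential-family theory shows that any non-convexity of the support forces the largest possible blow-up.

**Proposition 8 (Convexity obstruction).** *Let $\pi$ have compact support $E$, and set $\Delta=\sup_{z\in\operatorname{conv}E}\operatorname{dist}(z,E)$. Then, for every $\sigma>0$,*

$$
\mathsf L^{(2)}_\sigma(\pi)\ge\frac{\Delta^2}{d\sigma^2}.
$$

**Estimation.** Jumps carry the stable sampler far from the data, so it is natural to ask for accuracy at every input. Write

$$
\|m-m'\|_\infty=\sup_{\sigma>0,\ x\in\mathbb R^d}|m_\sigma(x)-m'_\sigma(x)|.
$$

Let $\mathcal P(A,s,R)$ be the class of $(A,s)$-homogeneous targets in $B(0,R)$. Let $\hat\pi_n$ be the empirical measure of $n\ge2$ independent samples.

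**Theorem 9 (Uniform estimation).**

*(i) If $s<d+\alpha-1$ and $\pi\in\mathcal P(A,s,R)$, then, with probability at least $1-1/n$,*

$$
\|m^{\hat\pi_n}-m^\pi\|_\infty\le C(d,\alpha,A,s)\,R\,\Bigl(\frac{\log n}{n}\Bigr)^{1/\max(s,2)}.
$$

*For (ii) and (iii), let $2\le s\le d$ be an integer, let $A$ and $R$ be large enough in terms of $s$, and let $n$ be large.*

*(ii) For every estimator of $m^\pi$, there is $\pi\in\mathcal P(A,s,R)$ under which its error in $\|\cdot\|_\infty$ is at least $c(\log n/n)^{1/s}$ with probability at least $1/4$.*

*(iii) For every estimator of $m^{\pi,(2)}$, there is $\pi\in\mathcal P(A,s,R)$ under which its error is at least $1/2$ with probability at least $1/4$.*

The memorizing denoiser is thus minimax optimal in this norm. That singular kernels can interpolate data at optimal rates is known in regression (Belkin et al., 2019).

**Error propagation.** Inserting a bound of order $R^2/\sigma^2$ into Grönwall's lemma gives an amplification factor $\exp(CR^2/\sigma^2)$. Theorem 3 makes this factor polynomial, path by path.

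**Corollary 10 (Pathwise stability).** *Let $\pi$ be supported in $B(0,R)$, with $\sup_\sigma\mathsf L_\sigma(\pi)\le K$ and $K\ge2$. Let $\hat x$ solve (2.1) with the same noise as $x$, and with $m^\pi$ replaced by a map $\hat m$. Whenever $\sigma_\tau\le R\le\sigma_0$,*

$$
|\hat x_\tau-x_\tau|\le C(d,\alpha,\eta)\Bigl(\frac R{\sigma_\tau}\Bigr)^{(1+\eta)(K-1)}
\Bigl(\|\hat m-m^\pi\|_\infty+\Bigl(\frac R{\sigma_0}\Bigr)^{1+\eta}|\hat x_0-x_0|\Bigr).
$$

No such bound holds for Brownian samplers. For two atoms at $\pm1$, a denoiser error of order $e^{-1/(8\sigma^2)}$ can move the output law by at least $1$ in $W_\infty$; see Appendix D.3.

## CONCLUSION

Uniform regularity of the Gaussian denoiser requires a convex support. For the stable denoiser it depends, up to non-generic cancellations, only on whether the Assouad dimension is below $d+\alpha-1$. This distinguishes the two models even for bounded data.

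Our comparisons concern suprema over inputs and do not imply a gap in mean-square risk. We have not tracked the dependence on $d$ in Theorem 9. It also remains open to classify the exceptional targets above the threshold whose denoisers are uniformly Lipschitz.

# Appendix

## A Proofs for Section 2: The Moment-Ratio Criterion

### A.1 Kernel estimates

Set $\lambda=D^{1-1/\alpha}$ and $\psi=\nabla\log\varphi$.

**Lemma 11 (Stable kernel).** *The density $\varphi$ is proportional to $N^{-D}$, where $N$ is smooth, radially increasing, and satisfies*

$$
C_\alpha^{-1}(\lambda+|u|)\le N(u)\le C_\alpha(\lambda+|u|),\qquad |\nabla N(u)|\le C_\alpha.
$$

*With constants that may depend on $d$, we also have $|\psi(u)|\asymp|u|/\langle u\rangle^2$ and $|N(u)-u\cdot\nabla N(u)|\le C$. Finally, $N(u)/|u|$ has a positive limit at infinity.*

**Proof.** *Step 1 (subordination).* Let $S>0$ have Laplace transform $e^{-z^{\alpha/2}}$. Then $Z$ is a Gaussian mixture with covariance $2SI_d$. Write the density of $V=1/(2\sqrt S)$ as $v^{\alpha-1}H(v)$. It follows that $\varphi(u)$ is proportional to $F(|u|)$, where

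$$
F(r)=\int_0^\infty v^{D-1}e^{-v^2r^2}H(v)\,dv.
$$

The function $H$ does not depend on $d$, and we use two classical facts about it.

First, the density of $S$ is $z^{-1-\alpha/2}(c+O(z^{-\alpha/2}))$ at infinity, with $c>0$ (Feller, 1971, XVII.6). Thus $H(v)=H(0)+O(v^\alpha)$ near zero, with $H(0)>0$.

Second, set $q=2\alpha/(2-\alpha)$. By Kanter (1975), $V^q$ has the law of $\mathsf E/\mathsf B$, where $\mathsf E$ is standard exponential and $\mathsf B$ is independent and bounded below by a positive constant. Thus

$$
H(v)=q\,v^{q-\alpha}\,\mathbb E[\mathsf B e^{-\mathsf Bv^q}].
$$

In particular, $v^{\alpha-q}H(v)$ is nonincreasing. Using the first fact for $v\le1$ and the second for $v\ge1$, we get

$$
C_\alpha^{-1}e^{-C_\alpha v^q}\le H(v)\le C_\alpha e^{-v^q/C_\alpha}. \tag{A.1}
$$

*Step 2 (size).* Define $N(u)=\sqrt D\,F(|u|)^{-1/D}$ and $v_0=\min(\sqrt D/r,\,D^{1/q})$. By (A.1),

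$$
F(r)\le C_\alpha^D\min\{\Gamma(D/2)r^{-D},\,\Gamma(D/q)\}\le(C_\alpha v_0)^D.
$$

Restricting the integral to $[0,v_0]$ gives $F(r)\ge(v_0/C_\alpha)^D$. Since $\sqrt D/v_0=\max(r,\lambda)$, the two-sided bound on $N$ follows.

*Step 3 (gradient).* Put $g=-F'/F$, so that $|\psi(u)|=g(|u|)$. The function

$$
r^{d+q}F(r)=\int_0^\infty z^{d+q-1}e^{-z^2}(z/r)^{\alpha-q}H(z/r)\,dz
$$

is nondecreasing. Hence $rg(r)\le d+q$.

Next, $g(r)/(2r)$ is the mean of $v^2$ under the normalized integrand of $F(r)$. Its derivative in $r^2$ is minus a variance, so it is largest at $r=0$. Fourier inversion then gives

$$
\frac{g(r)}r\le-\frac{\Delta\varphi(0)}{d\,\varphi(0)}=\frac{\Gamma((d+2)/\alpha)}{d\,\Gamma(d/\alpha)}\le\frac{C_\alpha D}{\lambda^2}.
$$

Together, these bounds give $g(r)\le C_\alpha D/(\lambda+r)$. Therefore $|\nabla N|=Ng/D\le C_\alpha$.

*Step 4 (asymptotics).* Insert $|H(v)-H(0)|\le Cv^\alpha$ in the integrals for $F$ and $F'$. As $r\to\infty$, this gives

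$$
F(r)=cr^{-D}(1+O(r^{-\alpha})),\qquad rg(r)=D+O(r^{-\alpha}).
$$

The first expansion gives the limit of $N(u)/|u|$. Since $g(r)/r$ is positive and continuous on $[0,\infty)$, the second gives $g(r)\asymp r/(1+r)^2$. Finally, $N-u\cdot\nabla N=N(1-rg/D)$ is bounded because $\alpha>1$. ∎

Fix $(\sigma,x)$ and set $w(y)=\sigma N((x-y)/\sigma)$. From now on, $\mathbb E$ and $\mathbb P$ refer to $Y$ drawn from the posterior, which is proportional to $w^{-D}\pi$. Put $U=(x-Y)/\sigma$.

Let $\partial$ be a directional derivative in $(\sigma,x)$. The integrands defining $m^\pi$ and their derivatives are bounded in $y$, locally uniformly in $(\sigma,x)$. We may therefore differentiate under the integral:

$$
\partial m^\pi=-D\operatorname{Cov}(Y-x,\ \partial w/w). \tag{A.2}
$$

Since $|Y-x|\le C_\alpha w$ and $\mathbb E[w]\,\mathbb E[1/w]\ge1$,

$$
|\partial m^\pi|\le C_\alpha d\,\|\partial w\|_\infty\,\mathbb E[w]\,\mathbb E[1/w]. \tag{A.3}
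$$

By Lemma 11, $|\nabla_xw|\le C_\alpha$ and $|\partial_\sigma w|\le C$.

For spatial derivatives, (A.2) reads $\nabla m^\pi_\sigma=\mathbb E[U]\,\mathbb E[\psi(U)]^\top-\mathbb E[U\psi(U)^\top]$. The last term has norm at most $d+q$, so

$$
\|\nabla m^\pi_\sigma(x)\|_{\rm op}\ge|\mathbb EU|\,|\mathbb E\psi(U)|-(d+q). \tag{A.4}
$$

### A.2 Proof of Proposition 1

Since $w\asymp\sigma+|x-y|$, we have

$$
Q_\pi\asymp\mathbb E[w]\,\mathbb E[1/w]\asymp\mathbb E[\langle U\rangle]\,\mathbb E[\langle U\rangle^{-1}].
$$

Part (i) now follows from (A.3).

*Step 1 (removing cancellations).* Let $K$ be the supremum on the right of (ii), which we may assume finite. Fix $x$ and define the affine maps

$$
\mathsf a(h)=\mathbb E[(1+h(Y))U],\qquad \mathsf b(h)=\mathbb E[(1+h(Y))\psi(U)].
$$

Applying (A.4) to $\pi_h$ gives $|\mathsf a(h)|\,|\mathsf b(h)|\le C(1+K)$ whenever $\|h\|_\infty\le\epsilon$.

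Choose a coordinate $i$ with $\mathbb E|U_i|\ge\mathbb E|U|/d$. Approximating $\epsilon\operatorname{sign}(U_i)$ by continuous compactly supported functions gives $h_0$ with $\|h_0\|_\infty\le\epsilon$ and

$$
|\mathbb E[h_0(Y)U]|\ge a_*:=\frac{\epsilon\,\mathbb E|U|}{2d}.
$$

After possibly changing the sign of $h_0$, we have $|\mathsf a(h_0)|\ge a_*$. In the same way, choose $h_1$ with $|\mathsf b(h_1)|\ge b_*:=\epsilon\,\mathbb E|\psi(U)|/(2d)$.

Let $h_t=(1-t)h_0+th_1$. The set of $t\in[0,1]$ with $|\mathsf a(h_t)|<a_*/8$ has length at most $1/3$. Otherwise the slope of $t\mapsto\mathsf a(h_t)$ would have norm below $3a_*/4$, which would force $|\mathsf a(h_0)|<a_*$. The same holds for $\mathsf b$. Some $t$ therefore satisfies $|\mathsf a(h_t)|\,|\mathsf b(h_t)|\ge a_*b_*/64$. Since $\psi$ is bounded, we obtain

$$
\mathbb E[\langle U\rangle]\,\mathbb E|\psi(U)|\le C\epsilon^{-2}(1+K). \tag{A.5}
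$$

*Step 2 (shifting the observation).* The posteriors at $x$ and $x+\sigma e_1$ have comparable densities, because $\varphi(u+e_1)\asymp\varphi(u)$. Applying (A.5) at $x+\sigma e_1$ shows that it also holds at $x$ with $\psi(U+e_1)$ in place of $\psi(U)$. By Lemma 11,

$$
|\psi(u)|+|\psi(u+e_1)|\ge c\langle u\rangle^{-1}.
$$

Adding the two versions of (A.5) proves (ii).

*Step 3 (category).* For each integer $K$, let $\mathcal F_K$ be the set of $h\in\mathcal H$ with $\sup_{\sigma\in\Sigma}\mathsf L_\sigma(\pi_h)\le K$. It is closed in $\mathcal H$, since $\nabla m_\sigma^{\pi_h}(x)$ is continuous in $h$.

Suppose that $\mathcal F_K$ has an interior point $f$. We have $(\pi_f)_h=\pi_{f+h+fh}$, so part (ii), applied to $\pi_f$ with small $\epsilon$, bounds $Q_{\pi_f}$ on $\Sigma\times\mathbb R^d$. As $\pi_f$ and $\pi$ are comparable, $Q_\pi$ is bounded there too. Under the hypothesis of (iii), every $\mathcal F_K$ is therefore nowhere dense, and their union is meagre. ∎

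## B Proofs for Section 3: The Dimension Threshold

### B.1 Proofs of Theorem 3 and Corollary 4

Let $y_0$ be a point of $\operatorname{supp}\pi$ nearest to $x$, and set $\delta=\lambda\sigma+|x-y_0|$. For $y\in\operatorname{supp}\pi$, the triangle inequality and $|x-y_0|\le|x-y|$ give

$$
\lambda\sigma+|x-y|\le\delta+|y-y_0|\le3(\lambda\sigma+|x-y|).
$$

Lemma 11 therefore yields

$$
C_\alpha^{-1}(\delta+|y-y_0|)\le w(y)\le C_\alpha(\delta+|y-y_0|), \tag{B.1}
$$

and consequently

$$
\mathbb E[w]\,\mathbb E[1/w]\le C_\alpha\bigl(1+\delta^{-1}\mathbb E|Y-y_0|\bigr). \tag{B.2}
$$

**Lemma 12 (Posterior tails).** *If $\pi$ is $(A,s)$-homogeneous and $\theta=D-s>0$, then for $t\ge1$,*

$$
\mathbb P(|Y-y_0|>t\delta)\le\frac{C_\alpha^dA}{1-2^{-\theta}}\,t^{-\theta}.
$$

**Proof.** Put $\mu=\pi(B(y_0,\delta))$. By (B.1), $\int w^{-D}d\pi\ge(C_\alpha\delta)^{-D}\mu$. Summing over dyadic annuli gives

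$$
\int_{|y-y_0|>t\delta}w^{-D}d\pi\le C_\alpha^D\sum_{j\ge0}(2^jt\delta)^{-D}A(2^{j+1}t)^s\mu.
$$

Divide the two estimates and use $s<D\le3d$. ∎

**Proof of Theorem 3.** Since $\theta>1$, Lemma 12 bounds the tail by $\min(1,Mt^{-\theta})$ for all $t>0$, with $M=C_\alpha^dA\ge1$. Integrating in $t$,

$$
\mathbb E|Y-y_0|\le\frac{\theta}{\theta-1}M^{1/\theta}\,\delta. \tag{B.3}
$$

Combining (A.3), (B.2) and (B.3) proves (3.1). It also bounds $\partial_\sigma m_\sigma^\pi$ uniformly, which gives the Lipschitz extension.

If $x\in\operatorname{supp}\pi$, then (B.3) gives $|m_\sigma^\pi(x)-x|\le C\sigma$. Otherwise, $w(y)\to c|x-y|$ as $\sigma\downarrow0$, and dominated convergence gives the formula for $m_0^\pi$. ∎

**Proof of Corollary 4.** Vol'berg and Konyagin (1988) prove that, for every $s>d$, each nonempty compact subset of $\mathbb R^d$ is the support of an $(A,s)$-homogeneous probability measure for some $A$. Choosing $d<s<d+\alpha-1$ gives (i).

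An empirical measure on $n$ points is $(n,0)$-homogeneous, so (3.1) gives the upper bound in (ii). For the lower bound, put one point at $0$ and $n-1$ points at $e_1$. For $0<t<1$, we have $m_0^\pi(te_1)=p(t)e_1$, where

$$
\frac{p}{1-p}=(n-1)\Bigl(\frac t{1-t}\Bigr)^D,\qquad p'=\frac{D\,p(1-p)}{t(1-t)}.
$$

At $p=1/2$, we have $1/t=1+(n-1)^{1/D}\ge n^{1/D}$, so $p'\ge Dn^{1/D}/4$. The Lipschitz constant of the limit $m_0^\pi$ is at most $\sup_\sigma\mathsf L_\sigma(\pi)$. ∎

### B.2 Proof of Theorem 5

**Lemma 13 (Self-improvement).** *If $Q_*:=\sup_{\sigma,x}Q_\pi(\sigma,x)$ is finite, then $\dim_{\rm A}\pi<D-1$.*

**Proof.** *Step 1 (a first-moment bound).* Fix $x$ and set $\rho(\sigma)=I_{D-1}/I_D$. Since $\partial_\sigma I_j=-jI_{j+1}$,

$$
\rho'(\sigma)=DQ_\pi(\sigma,x)-(D-1)\le K:=DQ_*.
$$

The derivative of Lebesgue measure with respect to $\pi$ is finite $\pi$-almost everywhere (Mattila, 1995, Theorem 2.12). Hence $\liminf_{r\downarrow0}r^{-d}\pi(B(x,r))>0$ for $\pi$-almost every $x$. At such a point,

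$$
I_D(\sigma,x)\ge(2\sigma)^{-D}\pi(B(x,\sigma))\longrightarrow\infty\qquad(\sigma\downarrow0).
$$

For every $\epsilon>0$ we have $I_{D-1}\le\epsilon I_D+\epsilon^{1-D}$, so $\rho(0+)=0$. Integrating the bound on $\rho'$ gives

$$
I_{D-1}(\sigma,x)\le K\sigma I_D(\sigma,x)\qquad(\sigma>0). \tag{B.4}
$$

By continuity in $x$, this holds at every point of $\operatorname{supp}\pi$. Fix such a point.

*Step 2 (gaining a power).* By (B.4), $-\sigma\partial_\sigma\log I_{D-1}\ge\kappa:=(D-1)/K$. For $t\ge1$, it follows that

$$
\pi(B(x,tr))\le(2tr)^{D-1}I_{D-1}(tr,x)\le(2r)^{D-1}t^{D-1-\kappa}I_{D-1}(r,x).
$$

*Step 3 (returning to balls).* Take $\sigma=r/(2K)$. Under the probability measure proportional to $(\sigma+|x-y|)^{-D}\pi(dy)$, the mean of $|x-y|$ is at most $r/2$, by (B.4). Markov's inequality gives $B(x,r)$ mass at least $1/2$ under this measure. Thus $I_D(\sigma,x)\le2\sigma^{-D}\pi(B(x,r))$, and

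$$
I_{D-1}(r,x)\le I_{D-1}(\sigma,x)\le K\sigma I_D(\sigma,x)\le(2K)^Dr^{1-D}\pi(B(x,r)).
$$

With Step 2, this shows that $\pi$ is $((4K)^D,\,D-1-\kappa)$-homogeneous. ∎

**Proof of Theorem 5.** Reweighting by $1+h$ preserves the Assouad dimension, so (i) follows from Theorem 3. In case (ii), Lemma 13 shows that $Q_\pi$ is unbounded. Apply Proposition 1(iii) with $\Sigma=(0,\infty)$. ∎

### B.3 Proof of Proposition 6

In (A.2), we have $|Y-\mathbb EY|\le2R$ and $|\nabla_xw|/w\le C_\alpha/(\lambda\sigma)$. Since $D/\lambda=D^{1/\alpha}$, this proves (i).

For (ii), we have $|Y-y_0|\le2R$ and $\delta\ge\sigma$. Lemma 12, (A.3) and (B.2) give

$$
\mathsf L_\sigma(\pi)\le C\Bigl(1+\int_1^{2R/\sigma}t^{s-D}\,dt\Bigr),
$$

which is the stated bound.

For the law of $Te_1$, we have $\pi(B(te_1,r))\asymp r(t+r)^{s-1}$ when $t\in[0,1]$ and $r\le1$. Since $s>1$, this measure is homogeneous with exponent $s$. At $x=0$, each of $U$ and $\psi(U)$ has a fixed direction. The posterior density of $|U|$ is proportional to $r^{s-1}\varphi(re_1)$ on $[0,1/\sigma]$. As $s<D$, for $\sigma\le1$ we get

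$$
|\mathbb E\psi(U)|\asymp1,\qquad|\mathbb EU|\asymp\int_0^{1/\sigma}r^s(1+r)^{-D}\,dr.
$$

The matching lower bounds follow from (A.4). ∎

## C Proof for Section 4: Heavy-Tailed Targets

**Proof of Corollary 7.** For $j,l>d$,

$$
\int\langle x-y\rangle^{-j}\langle y\rangle^{-l}\,dy\asymp\langle x\rangle^{-\min(j,l)}.
$$

The lower bound comes from the unit balls around $0$ and $x$. The upper bound follows from $\max(|y|,|x-y|)\ge|x|/2$ and the integrability of both factors.

Since $D-1>d$, this applies to all three integrals in $Q_\pi$. The resulting exponent is

$$
2\min(\alpha,\nu)-\min(\alpha-1,\nu)-\min(\alpha+1,\nu)=(1-|\nu-\alpha|)_+.
$$

The remaining claims follow from Proposition 1(i) and (iii), with $\Sigma=\{\sigma\}$. ∎

## D Proofs for Section 5: Comparison with Brownian Dynamics

### D.1 Proof of Proposition 8

Let $z$ lie in the relative interior of $\operatorname{conv}E$. The function

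$$
\xi\longmapsto\log\int e^{\xi\cdot(y-z)-|y|^2/(2\sigma^2)}\,\pi(dy)
$$

is coercive on the linear span of $E-z$. At its minimizer $\xi$, the Gaussian posterior with observation $x=\sigma^2\xi$ has mean $z$. Its covariance therefore has trace at least $\operatorname{dist}(z,E)^2$. The Jacobian of the Gaussian denoiser is this covariance divided by $\sigma^2$. Taking the supremum over $z$ proves the claim. ∎

### D.2 Proof of Theorem 9

*Step 1 (concentration).* By scaling, assume $R=1/2$. Consider the class of open or closed balls and their intersections with half-spaces. Its VC dimension is finite and depends only on $d$. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) show that, with probability at least $1-1/n$, every set $G$ in this class satisfies

$$
|\hat\pi_n(G)-\pi(G)|\le\sqrt{\epsilon_n\pi(G)}+\epsilon_n,\qquad \epsilon_n=C(d)\,\frac{\log n}{n}. \tag{D.1}
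$$

We work on this event.

Set $\bar s=\max(s,2)$ and $r_n=M\epsilon_n^{1/\bar s}$, where $M$ is a large constant. Both denoisers take values in $B(0,1/2)$, so we may assume $r_n\le1$. Fix $(\sigma,x)$ and define $y_0,\delta$ as in Appendix B.1. Homogeneity gives

$$
\pi(B(y_0,r))\ge A^{-1}\min(r,1)^{\bar s}. \tag{D.2}
$$

For $r\ge r_n$, this mass is at least $A^{-1}M^2\epsilon_n$.

*Step 2 (the case $\delta\ge r_n$).* Put $\mu=\pi(B(y_0,\delta))$, $\bar\delta=\min(\delta,1)$ and $k(y)=(w(y_0)/w(y))^D$. On the support of $\pi$, we have $k\le1$ and $k\asymp(1+|y-y_0|/\delta)^{-D}$.

For $0<\ell<1$, the set $\{k>\ell\}$ is a ball. Its intersection with the support lies in $B(y_0,C\delta\ell^{-1/D})$, so its mass is at most $C\mu\ell^{-s/D}$. For this ball and its intersections with half-spaces, the right side of (D.1) is therefore at most $C\sqrt{\epsilon_n\mu}\,\ell^{-s/(2D)}$.

For a unit vector $e$, on the support we have

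$$
k=\int_0^1\mathbf 1_{\{k>\ell\}}\,d\ell,\qquad
(e\cdot(y-y_0))_+\,k=\int_0^1\!\int_0^\infty\mathbf 1_{\{k>\ell,\ e\cdot(y-y_0)>t\}}\,dt\,d\ell.
$$

Only $t\le C\bar\delta\ell^{-1/D}$ contributes to the inner integral. Since $1+s/2<D$, integration gives

$$
\Bigl|\int k\,d(\hat\pi_n-\pi)\Bigr|\le C\sqrt{\epsilon_n\mu},\qquad
\Bigl|\int(y-y_0)k\,d(\hat\pi_n-\pi)\Bigr|\le C\bar\delta\sqrt{\epsilon_n\mu}.
$$

We have $\int k\,d\pi\ge c\mu$, so $\int k\,d\hat\pi_n\ge c\mu/2$ when $M$ is large. Also, $|m_\sigma^\pi(x)-y_0|\le C\bar\delta$ by (B.3) and the diameter bound. Using (D.2) and $\bar s\ge2$, we conclude that

$$
|m_\sigma^{\hat\pi_n}(x)-m_\sigma^\pi(x)|
=\frac{\bigl|\int(y-m_\sigma^\pi(x))k\,d(\hat\pi_n-\pi)\bigr|}{\int k\,d\hat\pi_n}
\le C\sqrt{\epsilon_n}\,\bar\delta^{\,1-\bar s/2}\le Cr_n.
$$

*Step 3 (the case $\delta<r_n$).* For large $M$, (D.1) shows that $\hat\pi_n$ and $\pi$ agree within a factor of two on all balls $B(y_0,r)$ with $r\ge r_n$. Set $\mu=\pi(B(y_0,r_n))$. By (B.1), $\int w^{-D}d\hat\pi_n\ge cr_n^{-D}\mu$. Since $s<D-1$, we also have

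$$
\int_{|y-y_0|>r_n}|y-y_0|\,w^{-D}d\hat\pi_n\le C\sum_{j\ge0}(2^jr_n)^{1-D}2^{js}\mu\le Cr_n^{1-D}\mu.
$$

Thus $|m_\sigma^{\hat\pi_n}(x)-y_0|\le Cr_n$. The same bound holds for $m_\sigma^\pi(x)$ by (B.3). This proves (i).

*Step 4 (stable lower bound).* Let $\pi_0$ be uniform on $[0,1]^s\times\{0\}^{d-s}$. Choose $J\asymp r^{-s}$ disjoint $s$-dimensional balls of radius $r$ in this cube, with centers $z_j$. Define

$$
\pi_j=(1+\chi_j)\pi_0,\qquad \chi_j(y)=\tfrac12\operatorname{sign}((y-z_j)_1)\,\mathbf 1_{\{|y-z_j|\le r\}}.
$$

All these measures belong to $\mathcal P(A,s,R)$.

At $(\sigma,x)=(r,z_j)$, oddness of $\chi_j$ shows that $m^{\pi_j}$ and $m^{\pi_0}$ have the same denominator, which is at most $Cr^s$. The first coordinates of their numerators differ by a positive constant times $r^{s+1}$. Hence $\|m^{\pi_j}-m^{\pi_0}\|_\infty\ge c_0r$.

The $\chi_j$ are centered and orthogonal in $L^2(\pi_0)$, with squared norm $c_1r^s$. The chi-square divergence of $J^{-1}\sum_j\pi_j^{\otimes n}$ from $\pi_0^{\otimes n}$ is therefore

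$$
J^{-1}\bigl((1+c_1r^s)^n-1\bigr).
$$

It tends to zero when $c_1r^s=\log n/(2n)$.

Suppose an estimator had error below $c_0r/2$ with probability above $3/4$ under each of $\pi_0,\dots,\pi_J$. The event that it lies at distance less than $c_0r/2$ from $m^{\pi_0}$ would have probability above $3/4$ under $\pi_0^{\otimes n}$ and below $1/4$ under the mixture. This is impossible for large $n$, which proves (ii).

*Step 5 (Brownian lower bound).* For $b\in\{1,\,1-1/n\}$, take the uniform law on

$$
([0,b]\cup[2,3])\times[0,1]^{s-1}\times\{0\}^{d-s}.
$$

Both laws belong to $\mathcal P(A,s,R)$, and their $n$-fold products are within $1/2$ in total variation.

Let $x=(3/2-1/(4n))e_1$. Its unique nearest point is $e_1$ in the first support and $2e_1$ in the second. As $\sigma\downarrow0$, each Gaussian posterior concentrates at that nearest point. The two denoisers are thus at distance at least $1$ in $\|\cdot\|_\infty$. The testing argument of Step 4 proves (iii). ∎

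### D.3 Proof of Corollary 10

Put $\mathsf e=\|\hat m-m^\pi\|_\infty$ and $G_\tau=|\hat x_\tau-x_\tau|$. The noise cancels in the difference, so $G$ is absolutely continuous and

$$
G'_\tau\le(1+\eta)\bigl((\mathsf L_{\sigma_\tau}(\pi)-1)G_\tau+\mathsf e\bigr)
$$

almost everywhere.

By Proposition 6(i), the integral of $\mathsf L_{\sigma_\tau}(\pi)$ over $\{\tau:\sigma_\tau\ge R\}$ is at most $C$. Grönwall's lemma gives $G_\tau\le C(\mathsf e+(R/\sigma_0)^{1+\eta}G_0)$ when $\sigma_\tau=R$. From that time on, $K\ge2$ gives

$$
(G+\mathsf e)'\le(1+\eta)(K-1)(G+\mathsf e).
$$

Integrating proves the claim. ∎

**Brownian counterexample.** For $\pi=\frac12(\delta_{-1}+\delta_1)$ on $\mathbb R$, the Gaussian denoiser is $\tanh(x/\sigma^2)$. The map $\tanh(x/\sigma^2+\epsilon)$ is uniformly within $\epsilon$ of it. This second map is the exact denoiser of the target that puts mass $(1+\tanh\epsilon)/2$ at $1$ and the rest at $-1$.

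Start both samplers from their own forward marginals at any level $\sigma_0$. These initial laws can be coupled within distance $2$. At level $\sigma$, the outputs are the corresponding Gaussian mixtures.

Let $p=\frac12e^{-1/(8\sigma^2)}$. The first output gives $(-1/2,\infty)$ mass at most $1/2+p$. The second gives $[1/2,\infty)$ mass at least $(1+\tanh\epsilon)/2-p$. If $\tanh\epsilon>4p$, every coupling separates the outputs by at least $1$ with positive probability. Their $W_\infty$ distance is then at least $1$, however large $\sigma_0$ is.
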